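# Robust Statistical Query Learning Is Attribute-Efficient under Every Gaussian Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attribute-efficient learners that tolerate nasty noise have been designed one concept class at a time, usually for independent or uncorrelated attributes. We give a general reduction that allows arbitrary correlations. Take any polynomial-time statistical query algorithm that robustly learns a rotation-invariant class with mildly regular boundaries under the standard Gaussian. We turn it into a polynomial-time learner for the $K$-sparse members of the class under any known Gaussian distribution on $\mathbb R^n$. The new learner draws $\mathrm{poly}(K,1/\lambda,1/\epsilon,\log n)$ samples from a nasty adversary, where $\lambda$ is the least eigenvalue of the covariance of the $K$ relevant attributes alone. It loses only an additive $\epsilon$ in error and in noise tolerance. The main ingredient is a subroutine that erases the low-degree statistics of a corrupted sample by subtracting a learned drift from a Brownian bridge. The displacement is controlled by a betting argument, and it points to the attributes worth selecting. A second theorem gives a reduction of the same kind for noise-free learning, where the original algorithm need not be robust.

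## 1 Introduction

A learner is *attribute-efficient* if it runs in polynomial time and needs only $\mathrm{poly}(K,\log n)$ samples when the target depends on $K$ of the $n$ attributes. Zeng and Shen [ZS23] studied this goal for degree-$d$ polynomial threshold functions (PTFs) under $\mathcal N(0,I_n)$, in the following model of [BEK02].

**Definition 1 (Nasty noise).** The adversary $\mathrm{EX}(\eta)$ draws $N$ independent examples $(x,f^*(x))$, replaces at most $\eta N$ of them by arbitrary pairs, and hands the result to the learner. It knows the learning algorithm but not its random coins. A hypothesis is a function $\hat f$ with values in $[-1,1]$, and its error is $\frac12\mathbb E|\hat f(x)-f^*(x)|$.

This error is the mistake probability of a random prediction with mean $\hat f(x)$. The deterministic rule $\mathrm{sign}(\hat f)$ has at most twice that error.

The approach of [ZS23] uses two special facts. Independence of the attributes makes the Chow vector of the target sparse, and a PTF can be rebuilt from its Chow vector. The first fact fails under correlation: every attribute may then carry signal, and whitening the data destroys sparsity. The second does not extend to more accurate robust learners, which localize and use adaptively chosen statistics of high degree [DKS18, DKKLZ24].

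We therefore ask whether attribute efficiency follows from robust learnability itself, however the irrelevant attributes are correlated with each other and with the relevant ones. For Gaussian data and statistical query (SQ) algorithms [Kea98], it does.

### 1.1 Main results

**Assumption 1.** The instances follow $\mathcal N(0,\Sigma)$, where $\Sigma$ is known and $\Sigma_{ii}\le1$ for all $i$. The matrix $\Sigma$ may be singular.

**Theorem 2 (Theorem 14, informal).** *Consider a rotation-invariant class whose members are constant on the ball of radius $\rho$ around a Gaussian point, except with probability $\epsilon/20$. Suppose an SQ algorithm learns the class under $\mathcal N(0,I_m)$, in time $m^c$ and with tolerance $m^{-c}$, to error $\alpha$ at contamination level $\eta+\epsilon$. Let the target be, after whitening, a member of the class that depends on a set $\Lambda$ of $K$ attributes, and let $\lambda=\lambda_{\min}(\Sigma_{\Lambda\Lambda})$. Then it can be learned from $\mathrm{EX}(\eta)$ to error $\alpha+\epsilon$ with*
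$$N=\Big(\frac{K\log n}{\lambda\rho\epsilon}\Big)^{O(c)}\ \text{samples, in time } n^{O(c)}\,\mathrm{poly}(N).$$

**Remark 3 (Correlations).** No incoherence or restricted eigenvalue condition is imposed on $\Sigma$. Exact sparsity is not needed either: it suffices that the target depends on $K$ orthonormal linear forms of bounded $\ell_1$-norm. A bound free of $\lambda$ would learn sparse halfspaces under every Gaussian design. The corresponding regression problem is believed to be hard [KKMR21, GVV24].

**Remark 4 (Noise tolerance).** The reduction preserves any trade-off between error and noise, including its constants. Every SQ improvement for dense Gaussian PTFs therefore transfers to sparse PTFs with correlated attributes. Corollary 16 works out two instances in full. The first has the noise exponent $1/(d+1)$ of [ZS23] under arbitrary covariance, and the second has error $O(\eta)$ for each fixed $\eta$. Theorem 15 treats learners that are not robust.

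**Remark 5 (Limitations).** The constant in the exponent $O(c)$ is large, so the theorem does not improve the exponents of specialized algorithms. The covariance must be known. The starting algorithm must be given in SQ form. We have not checked this for the algorithm of [DKKLZ24], and no result here relies on it.

### 1.2 Overview of main techniques

We keep a small set of selected attributes. We run the given algorithm $\mathcal A$ on these attributes together with many artificial Gaussian coordinates.

**1) Structural result: only low-degree statistics matter.** Imagine that the missing relevant directions are placed along random directions among the artificial coordinates. A query then notices them only through its low-degree Hermite coefficients, which we call *probes*. If no probe correlates with a low-degree polynomial in the unselected attributes, then $\mathcal A$ has been answered correctly, and its output is good.

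We cannot simply select every attribute that fails a test. At tolerance $m^{-c}$, noise and correlation can produce far more than $m$ false leads. Selecting them increases $m$, which lowers the tolerance again.

**2) Algorithmic result: remove the correlations and select by the cost of doing so.** We join the origin to each sample by a Brownian bridge. At each time step we learn a drift that predicts the next increment, and subtract it. The edited samples pass every test.

**2a) Bounded winnings give bounded displacement.** The drift is also a bet on the increment. A clean sample rarely wins much, because its label carries one bit. We stop every sample that wins too much. This bounds the displacement by a quantity that does not grow with the precision of the tests, and it breaks the circularity above.

**2b) Displacement gives progress.** If the displacement along the relevant directions is small, then after slight smoothing it amounts to $\epsilon$ extra contamination, which $\mathcal A$ tolerates. Otherwise a few attributes capture a new part of the relevant subspace.

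### 1.3 Related works

Blum, Hellerstein and Littlestone [BHL95] gave a general conversion to attribute efficiency that uses membership queries. For random examples, see the separations of [Ser00] and the SQ formulation of [Fel14]. Robust sparse algorithms for particular problems appear in [BDLS17, SZ21, ZS23]. For dense PTFs, [DKS18] obtains error $\tilde O(\eta^{1/(d+1)})$ and [DKKLZ24] obtains $\eta^{1-\kappa}$ for every fixed $\kappa>0$. Error $\eta+\epsilon$ is attained in [KSTV26], in time exponential in $\mathrm{poly}(1/\epsilon)$. These dense algorithms use $\mathrm{poly}(n)$ samples.

The closest general results are two. The SQ complexity of finding the support of a junta is characterized in [JMS24], for constant $K$, product marginals and no adversary. A relevant subspace is grown under label noise in [DIKZ25], with $\mathrm{poly}(n)$ samples and exponential dependence on $K$. We know of no earlier general reduction that allows correlated attributes.

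Several of our tools are borrowed. Hiding a distribution along random directions is the method behind the SQ lower bounds of [DKS17, DKRS23]. Subtracting a drift from Brownian motion follows the proof of Talagrand's transport inequality through Föllmer's drift [Leh13]; see [EMM20] for other algorithmic forms of concentration. We learn the drift by the boosting scheme of [TTV09]. Lemma 11 adapts the duality argument of [BLMT22].

### 1.4 Roadmap

Section 2 fixes notation. Section 3 gives the algorithms and Section 4 analyzes them. Section 5 concludes. The appendix contains the remaining proofs.

## 2 Preliminaries

**Attributes and targets.** Factor $\Sigma_{ij}=\langle a_i,a_j\rangle$ with vectors $a_i$ that span their ambient space. Then $|a_i|\le1$ and $x_i=\langle a_i,z\rangle$ for a standard Gaussian $z$. The learner computes $z$ from $x$ by a fixed linear map, which it also applies to corrupted samples.

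Let $\mathcal G$ be a family of functions $\mathbb R^K\to\{\pm1\}$. A *$(\mathcal G,R)$-target* is $f^*(x)=g(U^\top z)$, where $g\in\mathcal G$ and $U$ has $K$ orthonormal columns, each of the form $\sum_iw_ia_i$ with $\|w\|_1\le R$. For a function of the attributes in $\Lambda$, one may take $U=(a_i)_{i\in\Lambda}\,\Sigma_{\Lambda\Lambda}^{-1/2}$ and $R=\sqrt{K/\lambda}$.

For $\rho\le1$, call $\mathcal G$ *$(\rho,\zeta)$-stable* if each $g\in\mathcal G$ is constant on the ball of radius $\rho$ around $w\sim\mathcal N(0,I_K)$ with probability at least $1-\zeta$.

**Statistical queries.** A query is a function $q:\mathbb R^m\times\{\pm1\}\to[-1,1]$. An answer is *valid* for $P$ if it lies within the tolerance of $\mathbb E_Pq$. We count real arithmetic operations.

**Definition 6.** An SQ algorithm is an *$(\eta,\alpha,\delta)$-learner* for $\mathcal G$ if it has the following property. Let $m\ge K$, let $O\in\mathbb R^{m\times K}$ have orthonormal columns, and let $f(z)=g(O^\top z)$ with $g\in\mathcal G$. Let $P$ be within total variation distance $\eta$ of the law of $(z,f(z))$, where $z\sim\mathcal N(0,I_m)$. Against every oracle that is valid for $P$, the algorithm outputs a hypothesis of error at most $\alpha$ with probability at least $1-\delta$.

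For $C_0\geq1$ and an integer $c\ge1$, it is *$(C_0,c)$-efficient* if its tolerance is at least $(C_0m)^{-c}$ and the following are at most $(C_0m)^c$, whatever the answers: its running time, the bit length of each query, and the time to evaluate a query or the hypothesis.

**Polynomials.** We write $\mathrm{He}_\nu$ for the orthonormal Hermite polynomial with multi-index $\nu$, and $e_j$ for the $j$-th elementary symmetric polynomial. The Wick product $W(z;v_1,\dots,v_j)$ is the symmetric multilinear form determined by
$$\exp\big(\langle v,z\rangle-|v|^2/2\big)=\sum_{j\ge0}W(z;v,\dots,v)/j!.\tag{1}$$
Its Gaussian $L^2$-norm is at most $\sqrt{j!}\prod_k|v_k|$. Conditioning on an orthogonal projection of $z$ applies that projection to each $v_k$ [Jan97].

**Selected attributes.** For $I\subseteq[n]$, let $V$ be a canonical orthonormal basis of $\mathrm{span}\{a_i:i\in I\}$. Put
$$\Pi=\mathrm{Id}-VV^\top,\qquad b_i=\Pi a_i,\qquad u=(V^\top z,y),\qquad G=U^\top\Pi U .$$
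Let $\mathcal V$ be the set of vectors $\frac1j(\pm b_{i_1}\pm\dots\pm b_{i_j})$ with $1\le j\le\ell$. Repeated indices are allowed.

**Reserved symbols.** Let $\zeta=\epsilon/20$ and $\Xi=\lceil C\,C_0KR\ln(2n)/(\rho\zeta)\rceil$, where $C$ is sufficiently large in terms of $c$. We set
$$B=\Xi^{28},\quad Q=\Xi^{30c},\quad\tau=1/Q,\quad\ell=122c,\quad\sigma=1/\Xi,$$
$$\gamma=\Xi^{-35\ell},\quad T=\gamma^{-2},\quad H=4\Xi\gamma^{-4},\quad L=\Xi^{141\ell},\quad N=\Xi^{200\ell}.$$
The exponents are not optimized.

## 3 Main Algorithms

> **Algorithm 1: Main Algorithm**
>
> 1. Draw $N$ samples from $\mathrm{EX}(\eta)$ and convert them to *rows* $(z_r,y_r)$. Set $I\gets\emptyset$. Choose $i^*$ uniformly from $\{1,\dots,\Xi^7\}$.
> 2. For each phase $1,\dots,i^*-1$:
>    - (a) Simulate $L$ independent runs of $\mathcal A$ and form their probes.
>    - (b) Let $\Gamma$ be the output of Algorithm 2.
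>    - (c) While some $i$ has $(\Pi a_i)^\top\Gamma(\Pi a_i)>\Xi^{-8}$, add $i$ to $I$ and update $\Pi$.
> 3. Simulate one more run of $\mathcal A$, with output $\varphi$. Return $\hat f(x)=\mathbb E_\xi\,\varphi(V^\top z,\xi)$, where $\xi\sim\mathcal N(0,I_{KB})$.

### 3.1 Simulation

We run $\mathcal A$ in dimension $m=\dim V+KB$, and write a query as $q(u,\xi)$ with $\xi\in\mathbb R^{KB}$. The answer is $\frac1N\sum_rq(u_r,\xi_r)$, with fresh Gaussian vectors $\xi_r$. Lemma 10 will show that $C_0m\le\Xi^{30}$. Thus a run makes at most $Q$ queries, each of at most $Q$ bits, and accuracy $\tau$ makes an answer valid.

For $1\le|\beta|\le\ell$, put $\hat q_\beta(u)=\mathbb E_\xi[q(u,\xi)\mathrm{He}_\beta(\xi)]\in[-1,1]$. The *probe* $\psi_{q,\beta}(u)$ is the empirical version of this expectation, clipped to $[-1,1]$. It uses $N$ Gaussian vectors that are drawn once per phase, independently of everything else.

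### 3.2 Pruning

For each row, draw independent $\omega_1,\dots,\omega_T\sim\mathcal N(0,\mathrm{Id}/T)$ and form the bridge increments
$$\Delta_{r,t}=\Pi\Big(\omega_t+\frac1T\Big(z_r-\sum_s\omega_s\Big)\Big).$$
They sum to $\Pi z_r$. For a standard Gaussian $z_r$ they are independent $\mathcal N(0,\Pi/T)$ vectors, independent of $V^\top z_r$. A row is *regular* if, for all $v\in\mathcal V$ and $t\le T$,
$$\Big|\sum_{s\le t}\langle v,\Delta_{r,s}\rangle\Big|\le\Xi,\qquad|\langle v,\Delta_{r,t}\rangle|\le\Xi\gamma,\qquad\Big|\sum_{s\le t}\langle v,\Delta_{r,s}\rangle^2-\frac tT|v|^2\Big|\le\Xi\gamma .$$

### 3.3 Editing

Each row has drifts $h_{r,t}$, which start at zero. Its edited increments, *winnings* and *energy* are
$$\tilde\Delta_{r,t}=\Delta_{r,t}-h_{r,t}/T,\qquad X_r=\sum_t\langle h_{r,t},\Delta_{r,t}\rangle,\qquad Y_r=\sum_t|h_{r,t}|^2/T.$$
A *test* consists of a probe $\psi$, a degree $1\le j\le\ell$ and a vector $v\in\mathcal V$. At step $t$ it assigns to row $r$ the vector
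$$\phi_r=(2\Xi)^{-\ell}\,\psi(u_r)\;e_{j-1}\big(\langle v,\tilde\Delta_{r,1}\rangle,\dots,\langle v,\tilde\Delta_{r,t-1}\rangle\big)\,v .$$
Tests are ordered lexicographically, beginning with the index of the run that produced the probe.

> **Algorithm 2: RemoveDrift**
>
> 1. Declare the regular rows live and the others stopped.
> 2. For $t=1,\dots,T$, repeat the following while some test has $\big|\frac1N\sum_{r\text{ live}}\langle\phi_r,\tilde\Delta_{r,t}\rangle\big|>\gamma/T$:
>    - (a) Take the first such test. For every live row, *update* $h_{r,t}\gets h_{r,t}\pm\gamma\phi_r$, using the sign of the sum.
>    - (b) Stop every live row with $X_r-Y_r/4>\Xi$ or $Y_r>\Xi^2$.
> 3. Put $D_r=\sum_th_{r,t}/T$ for live rows and $D_r=0$ for the others. Return $\Gamma=\frac1N\sum_rD_rD_r^\top$.

A stopped row keeps its values $X_r$ and $Y_r$. Let $t_r$ be the number of steps at whose end row $r$ is live. The *edited distribution* of $(u,\tilde z)$ is obtained by choosing $r$ uniformly and setting
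$$u=u_r,\qquad\tilde z=\sum_{t\le t_r}\tilde\Delta_{r,t}+\sqrt{1-t_r/T}\;z',\qquad z'\sim\mathcal N(0,\Pi).\tag{2}$$
Editing does not change the distribution of $u$. A row that is never stopped has $\tilde z=\Pi z_r-D_r$.

## 4 Performance Guarantees

For the analysis, imagine that all $\Xi^7$ phases are executed and that the output comes from a uniformly random run of phase $i^*$. The output has the same distribution as in Algorithm 1.

### 4.1 Analysis of RemoveDrift

**Lemma 7.** *Let $t\le t_r$, $v\in\mathcal V$, $1\le j\le\ell$, and $\delta_s=\langle v,\tilde\Delta_{r,s}\rangle$ for $s\le t$. Then $|\sum_s\delta_s|\le2\Xi$, $|e_j(\delta)|\le(2\Xi)^j$, and*
$$\Big|j!\,e_j(\delta)-\mathbb E_{z'}W\Big(\sum_{s\le t}\tilde\Delta_{r,s}+\sqrt{1-t/T}\,z';v,\dots,v\Big)\Big|\le3j\cdot j!\,(2\Xi)^j\gamma .$$

*Proof.* The case $t=0$ is immediate. Otherwise the row is regular and $\sum_{s\le t}|h_{r,s}|^2/T\le\Xi^2$. Hence $\sum_{s\le t}|h_{r,s}|/T\le\Xi$ and $\sum_{s\le t}|h_{r,s}/T|^2\le\Xi^2\gamma^2$. Put $p_k=\sum_s\delta_s^k$. Regularity and Cauchy–Schwarz give
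$$|p_1|\le2\Xi,\qquad\max_s|\delta_s|\le2\Xi\gamma,\qquad\big|p_2-|v|^2t/T\big|\le5\Xi\gamma .$$
In particular $p_2\le2$, and $|p_k|\le4\Xi\gamma$ for $k\ge3$.

The formal identity $\prod_s(1+x\delta_s)=\exp\big(\sum_k(-1)^{k-1}p_kx^k/k\big)$ gives
$$j!\,e_j=\sum_{\pi\in S_j}\mathrm{sgn}(\pi)\prod_{\text{cycles }\kappa\text{ of }\pi}p_{|\kappa|}.$$
Each product has at most $j$ factors, all bounded by $2\Xi$. This proves the bound on $e_j$.

Now replace $p_2$ by $|v|^2t/T$ and each higher $p_k$ by zero. Every product changes by at most $5j\Xi\gamma(2\Xi)^{j-1}$. The generating function becomes $\exp(xp_1-x^2|v|^2t/2T)$. By (1), this is the generating function of the expected Wick products in the statement. ∎

The next theorem holds for every input, with no assumption on the corruptions.

**Theorem 8.** *Algorithm 2 makes at most $H$ updates, and at most $\zeta N$ rows end with $Y_r>\Xi^2$. For every probe $\psi$, every $1\le j\le\ell$ and all $i_1,\dots,i_j\in[n]$, the edited distribution satisfies*
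$$\big|\mathbb E[\psi(u)\,W(\tilde z;b_{i_1},\dots,b_{i_j})]\big|\le\Xi^{2\ell}\gamma .$$

*Proof.* By Lemma 7, a live row has $|\phi_r|\le1$ and $|\langle\phi_r,\Delta_{r,t}\rangle|\le\Xi\gamma$. It also has $|h_{r,t}|\le\Xi\sqrt T$. An update therefore raises $X_r-Y_r/4$ by at most $2\Xi\gamma^2\le1$. So $X_r-Y_r/4\le2\Xi$ for every row at all times.

An update changes $\frac1N\sum_r(X_r-Y_r/2)$ by
$$\gamma\Big|\frac1N\sum_{r\text{ live}}\langle\phi_r,\tilde\Delta_{r,t}\rangle\Big|-\frac{\gamma^2}{2TN}\sum_{r\text{ live}}|\phi_r|^2\ \ge\ \frac{\gamma^2}{2T}.$$
After $k$ updates we thus have
$$\frac{k\gamma^2}{2T}+\frac1{4N}\sum_rY_r\le2\Xi .$$
This gives $k\le H$. It also bounds the average energy by $8\Xi$, and Markov's inequality gives the second claim.

At the end of step $t$ all tests pass, and the live rows are those with $t_r\ge t$. Since $e_j(\delta_1,\dots,\delta_{t_r})=\sum_{t\le t_r}e_{j-1}(\delta_1,\dots,\delta_{t-1})\delta_t$, summing over $t$ gives
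$$\Big|\frac1N\sum_r\psi(u_r)\,e_j(\delta_1,\dots,\delta_{t_r})\Big|\le(2\Xi)^\ell\gamma .$$
By Lemma 7, $|\mathbb E[\psi(u)W(\tilde z;v,\dots,v)]|\le j!\,(1+3\ell)(2\Xi)^\ell\gamma$ for all $v\in\mathcal V$. Polarization bounds a symmetric $j$-linear form at $(b_{i_1},\dots,b_{i_j})$ by $j^j/j!$ times its largest absolute diagonal value on $\mathcal V$. The claim follows because $\Xi\ge8\ell$. ∎

**Proposition 9.** *In any fixed phase, with probability at least $1-\zeta$, at most $4\zeta N$ uncorrupted rows are stopped.*

*Proof.* Condition on the Gaussian vectors that define the probes. A *script* consists of a set $I$ of size at most $\Xi^{17}$ and a list of at most $H$ updates. An update is recorded by its step, query, $\beta$, $j$, $v$ and sign. There are at most $2^{\Xi^{142\ell}}$ scripts. By Theorem 8 and Lemma 10 below, the phase follows one of them.

Fix a script and a label $y$. Apply all the updates to a row $(z,y)$ with $z$ standard Gaussian, and never stop it. Every intermediate value of $h_t$ lies in the range of $\Pi$ and is a function of $V^\top z$ and $\Delta_1,\dots,\Delta_{t-1}$. Hence $\mathbb E\exp(X/2-Y/8)=1$ after each update, and
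$$\Pr(X-Y/4>\Xi)\le e^{-\Xi/2}.$$
A union bound over the updates and both labels shows that a clean example ever crosses this threshold with probability at most $2He^{-\Xi/2}\le\zeta$. By the Gaussian and chi-squared tail bounds, it is irregular with probability at most $6T|\mathcal V|e^{-\Xi^2/8}\le\zeta$.

Give independent bridge coins also to the clean examples that the adversary removed. The $N$ clean examples with their coins are then independent and identically distributed. By Hoeffding's inequality, more than $3\zeta N$ of them suffer one of the two events with probability at most $e^{-2\zeta^2N}$. Take a union bound over scripts, and add the $\zeta N$ rows stopped for their energy. ∎

### 4.2 Analysis of selection

Call a phase *quiet* if $\mathrm{tr}(U^\top\Gamma U)\le\Xi^{-4}$.

**Lemma 10.** *At all times $|I|\le\Xi^{17}$. At most a $\zeta$ fraction of the phases are not quiet.*

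*Proof.* Live rows have $|D_r|^2\le Y_r\le\Xi^2$, so $\mathrm{tr}\,\Gamma\le\Xi^2$. The vectors $\Pi a_i/|\Pi a_i|$ chosen in Step 2(c) are orthonormal, and each has quadratic form greater than $\Xi^{-8}$ under $\Gamma$. A phase therefore adds at most $\Xi^{10}$ attributes.

Let $\Pi$ and $\Pi'$ be the projections before and after a phase. At its end $|\Gamma^{1/2}\Pi'a_i|\le\Xi^{-4}$ for all $i$, so
$$\|\Gamma^{1/2}\Pi'U\|_F\le\sqrt KR\,\Xi^{-4}\le\Xi^{-2}/2 .$$
If the phase is not quiet, then $\|\Gamma^{1/2}\Pi U\|_F=\|\Gamma^{1/2}U\|_F>\Xi^{-2}$. Since $\|\Gamma^{1/2}\|\le\Xi$, it follows that $\|(\Pi-\Pi')U\|_F^2\ge\Xi^{-6}/4$.

The projections $\Pi-\Pi'$ of different phases are mutually orthogonal, and $\|U\|_F^2=K$. So at most $4K\Xi^6\le\zeta\Xi^7$ phases are not quiet. ∎

### 4.3 Analysis of termination

From now on all objects refer to phase $i^*$. Put $M=(G+\sigma^2I_K)^{-1/2}$. With an independent $\chi\sim\mathcal N(0,I_K)$, define the smoothed missing coordinates
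$$w=M(U^\top\Pi z+\sigma\chi).$$
We use three laws of $(u,w)$:

- $P^\circ$, from a fresh clean example;
- $\hat P$, from a uniform member of the clean sample before corruption;
- $\tilde P$, from the edited distribution (2).

Under $P^\circ$, the vector $(s,w)$ with $s=V^\top z$ is standard Gaussian. Define $F(s,w)=g(U^\top Vs+G^{1/2}w)$. Along an eigenvector of $G$ with eigenvalue $a$, the difference $G^{1/2}w-U^\top\Pi z$ has variance $2a\big(1-\sqrt{a/(a+\sigma^2)}\big)\le\sigma^2$. Stability therefore gives
$$P^\circ\big(y\ne F(s,w)\big)\le\zeta+K\sigma^2/\rho^2\le2\zeta.\tag{3}$$

For an uncorrupted row that is never stopped, editing shifts the mean of a Gaussian with covariance $\sigma^2I_K$ by $U^\top D_r$. This costs at most $|U^\top D_r|/\sigma$ in total variation. In a quiet phase, the average of these costs is at most $\Xi^{-2}/\sigma\le\zeta$. So in a quiet phase, on the event of Proposition 9,
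$$d_{\rm TV}(\tilde P,\hat P)\le\eta+5\zeta.\tag{4}$$

We next hide $w$ among the artificial coordinates. Split $\xi$ into $K$ blocks $\xi_k\in\mathbb R^B$. Let $\theta_1,\dots,\theta_K$ be uniform unit vectors, independent of each other and of the whole execution. Write $\theta\cdot\xi=(\langle\theta_k,\xi_k\rangle)_{k\le K}$.

The *lift* of a law of $(u,w)$ is the law of $(u,\xi)$, where $\xi$ is standard Gaussian conditioned on $\theta\cdot\xi=w$. The mean of $q$ under the lift is the mean of
$$q^\theta(u,w)=\mathbb E[q(u,\xi)\mid\theta\cdot\xi=w].$$
Since $U^\top VV^\top U+G=I_K$, the function $f_\theta(s,\xi)=F(s,\theta\cdot\xi)$ is a target allowed by Definition 6.

The next two lemmas are proved in Appendix A.

**Lemma 11.** *With probability at least $1-\zeta$, there is a law $P'$ with $d_{\rm TV}(P',P^\circ)\le d_{\rm TV}(\tilde P,\hat P)$ such that $|\mathbb E_{P'}q^\theta-\mathbb E_{\tilde P}q^\theta|\le2\tau/5$ for every query $q$ of at most $Q$ bits.*

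**Lemma 12.** *Let $q:\mathbb R^{KB}\to[-1,1]$ and $A_\nu=\mathbb E_\xi[q(\xi)\mathrm{He}_\nu(\theta\cdot\xi)]$. For every square-summable sequence $(c_\nu)$ that does not depend on $\theta$,*
$$\mathbb E_\theta\Big|\sum_\nu A_\nu c_\nu\Big|\le\Big(\sum_\nu\Xi^{-7\min(|\nu|,\,\Xi^7)}c_\nu^2\Big)^{1/2}.$$

**Theorem 13.** *With probability at least $1-3\zeta$, every query $q$ of the output run is answered within $3\tau/5$ of $\mathbb E_{\tilde P}q^\theta$.*

*Proof.* Under $\tilde P$, given the row $r$, the vector $w$ has law $\mathcal N(\mu,S)$ with $\frac{\sigma^2}2I_K\preceq S\preceq I_K$. Lemma 7 with $v=b_i$ gives $|\mu|\le2\Xi\sqrt KR/\sigma\le\Xi^3$.

Let $c_{r,\nu}=\mathbb E[\mathrm{He}_\nu(w)\mid r]$. For $0\le t\le1$, the sum $\sum_\nu t^{|\nu|}c_{r,\nu}^2$ is the squared $L^2$-norm of the density of $\mathcal N(\sqrt t\mu,\,I_K-t(I_K-S))$ relative to the standard Gaussian. In an eigenbasis of $S$, with eigenvalues $s_k$, it equals
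$$\prod_k\big(1-t^2(1-s_k)^2\big)^{-1/2}\exp\Big(\frac{t\mu_k^2}{1+t(1-s_k)}\Big).$$
Taking $t=\Xi^{-6}$ and $t=1$ gives
$$\sum_\nu\Xi^{-6|\nu|}c_{r,\nu}^2\le e^2,\qquad\sum_\nu c_{r,\nu}^2\le(2\Xi)^Ke^{\Xi^6}.\tag{5}$$
Let $A_\nu(u)$ be the coefficients of Lemma 12 for $q(u,\cdot)$. They are the Hermite coefficients of $q^\theta(u,\cdot)$, so Parseval's identity gives
$$\mathbb E_{\tilde P}q^\theta=\frac1N\sum_r\sum_\nu A_\nu(u_r)\,c_{r,\nu}.$$
We split this sum by degree.

*Degree zero.* This term is the conditional mean of the simulated answer. By Hoeffding's inequality, all answers of the run are within $\tau/5$ of their means with probability at least $1-\zeta$.

*Degrees $1$ to $\ell$.* Let $v_k$ be the $k$-th column of $\Pi UM$. It is a combination of the $b_i$ whose coefficients have $\ell_1$-norm at most $\sqrt KR/\sigma\le\Xi^2$. For $t\in\mathbb R^K$ and $v=\Pi UMt$,
$$\mathbb E_\chi\exp\big(\langle t,w\rangle-|t|^2/2\big)=\exp\big(\langle v,\tilde z\rangle-|v|^2/2\big).$$
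Thus $\sqrt{\nu!}\,\mathbb E_\chi\mathrm{He}_\nu(w)$ is the Wick product in which each $v_k$ appears $\nu_k$ times. Theorem 8 and multilinearity give $|\mathbb E_{\tilde P}[\psi(u)\mathrm{He}_\nu(w)]|\le\Xi^{4\ell}\gamma$ for every probe $\psi$.

At each point, $\psi_{q,\beta}$ differs from $\hat q_\beta$ by at most $N^{-1/2}$ in expectation. The run has at most $Q\,\Xi^{30\ell}$ probes. By Markov's inequality, with probability at least $1-\zeta$, each of them has average error at most $\gamma$ over the rows. By (5), $|c_{r,\nu}|\le e\,\Xi^{3\ell}$. Hence
$$|\mathbb E_{\tilde P}[\hat q_\beta(u)\mathrm{He}_\nu(w)]|\le2\Xi^{4\ell}\gamma .$$
Each $A_\nu$ is a combination of the $\hat q_\beta$ with $|\beta|=|\nu|$, with coefficients in $[-1,1]$. There are at most $\Xi^{30\ell}$ pairs $(\nu,\beta)$. These degrees therefore contribute at most $2\Xi^{34\ell}\gamma\le\tau/5$.

*Degrees above $\ell$.* By (5),
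$$\sum_{|\nu|>\ell}\Xi^{-7\min(|\nu|,\Xi^7)}c_{r,\nu}^2\le e^2\,\Xi^{-\ell-1}+\Xi^{-7\Xi^7}(2\Xi)^Ke^{\Xi^6}\le\Xi^{-\ell}.$$
By Lemma 12, this part has expected absolute value at most $\Xi^{-\ell/2}$. It exceeds $\tau/5$ for some query of the run with probability at most $5Q^2\Xi^{-\ell/2}\le\zeta$. ∎

### 4.4 Main results

**Theorem 14 (Nasty noise).** *Let $\epsilon\in(0,1)$ and let $\mathcal G$ be $(\rho,\epsilon/20)$-stable. Let $\mathcal A$ be a $(C_0,c)$-efficient $(\eta+\epsilon,\alpha,\delta)$-learner for $\mathcal G$. Under Assumption 1, for every $(\mathcal G,R)$-target, Algorithm 1 draws $\Xi^{O(c)}$ samples from $\mathrm{EX}(\eta)$ and runs in time $(n\Xi)^{O(c)}$. With probability at least $1-\delta-\epsilon$, its output has error at most $\alpha+\epsilon$. The output depends on at most $\Xi^{17}$ attributes.*

*Proof.* A phase has $(n\Xi)^{O(c)}$ tests and scans them at most $H+T$ times. Together with Lemma 10, this gives the resource bounds.

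With probability at least $1-6\zeta$, phase $i^*$ is quiet and the events of Proposition 9, Lemma 11 and Theorem 13 all hold. By (3) and (4), the lift of $P'$ is then within $\eta+7\zeta\le\eta+\epsilon$ of the clean law of $f_\theta$. Every answer in the output run is valid for this lift.

We cannot yet invoke Definition 6, because $P'$ may depend on the coins of that run. For each run $l$, repeat Algorithm 2 with the same bridges but without the probes of run $l$, and call the resulting law $\tilde P_{-l}$. Choose a law $P_l$ with the following two properties, if one exists:

- it is within $\eta+\epsilon$ of the clean law of $f_\theta$;
- it agrees with the lift of $\tilde P_{-l}$ to within $2\tau/5$ on all queries of at most $Q$ bits.

If none exists, let $P_l$ be the clean law. The law $P_l$ is independent of the coins of run $l$. Apply Definition 6 to the oracle that follows the simulation but corrects any answer that is invalid for $P_l$. It shows that, with probability at most $\delta$, run $l$ receives only answers valid for $P_l$ and yet has error above $\alpha$ for $f_\theta$.

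At most $H$ runs supply a probe to an update. Deleting any other run does not change the execution of Algorithm 2. So the output run $l$ has $\tilde P_{-l}=\tilde P$, except with probability $H/L\le\zeta$. In that case, on the events above, a law with the two properties exists, and Theorem 13 makes all answers valid for $P_l$. Hence $\mathbb E[\varphi f_\theta]\ge1-2\alpha$ with probability at least $1-\delta-7\zeta$.

It remains to remove $\theta$. For each $s$, apply Lemma 12 to $\varphi(s,\cdot)$ and the nonconstant Hermite coefficients of $F(s,\cdot)$. The constant coefficient contributes $\mathbb E_{P^\circ}[\hat fF]$, so
$$\mathbb E_\theta\big|\mathbb E[\varphi f_\theta]-\mathbb E_{P^\circ}[\hat fF]\big|\le\Xi^{-7/2}\le\zeta^2 .$$
The difference is therefore at most $\zeta$ with probability at least $1-\zeta$. By (3), the error of $\hat f$ is then at most $\alpha+3\zeta$. The total failure probability is at most $\delta+8\zeta$. ∎

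Without noise, $\mathcal A$ need not be robust. The proof is in Appendix B.

**Theorem 15 (No noise).** *Suppose $\mathcal G$ is $((t/C_0)^c,t)$-stable for every $t\in(0,1)$ and has a $(C_0,c)$-efficient $(0,\alpha,\delta)$-learner. Under Assumption 1, every $(\mathcal G,R)$-target can be learned from $\mathrm{EX}(0)$ to error $\alpha+\epsilon$ with probability at least $1-\delta-\epsilon$. The sample size $N$ is a polynomial in $C_0KR\log(2n)/\epsilon$ whose degree depends only on $c$, and the time is $n^{O(c)}\mathrm{poly}(N)$.*

Appendix C derives the following consequence of Theorem 14.

**Corollary 16 (Sparse PTFs).** *Let $0<\eta\le1/20$. Under Assumption 1, let $f^*$ be a degree-$d$ PTF of $K$ attributes whose covariance has least eigenvalue at least $\lambda$. Each of the following can be achieved from $\mathrm{EX}(\eta)$ with probability at least $1-2\eta$.*

1. *Error $O\big(d\,\eta^{1/(d+1)}\sqrt{\log(1/\eta)}\big)$, with $N=C_d\,(K\log(2n)/\lambda)^{O(d)}\eta^{-O(d^2)}$ samples, in time $n^{O(d)}\mathrm{poly}(N)$.*
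2. *For fixed $d$ and $\eta$, error at most an absolute constant times $\eta$, with $\mathrm{poly}(K,1/\lambda,\log n)$ samples, in time $\mathrm{poly}(n,1/\lambda)$.*

## 5 Conclusion

For Gaussian data with known covariance, attribute efficiency follows from SQ learnability of a stable, rotation-invariant class. The reduction keeps the noise tolerance, and its cost depends on the conditioning of the relevant attributes only. We do not determine the best exponent in the sample size, and we do not treat unknown covariance or general log-concave marginals.

## References

- [BDLS17] S. Balakrishnan, S. Du, J. Li, A. Singh. Computationally efficient robust sparse estimation in high dimensions. COLT 2017.
- [BEK02] N. Bshouty, N. Eiron, E. Kushilevitz. PAC learning with nasty noise. *Theoret. Comput. Sci.*, 2002.
- [BHL95] A. Blum, L. Hellerstein, N. Littlestone. Learning in the presence of finitely or infinitely many irrelevant attributes. *JCSS*, 1995.
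- [BLMT22] G. Blanc, J. Lange, A. Malik, L.-Y. Tan. On the power of adaptivity in statistical adversaries. COLT 2022.
- [CW01] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.
- [DIKZ25] I. Diakonikolas, G. Iakovidis, D. Kane, N. Zarifis. Robust learning of multi-index models via iterative subspace approximation. 2025.
- [DKKLZ24] I. Diakonikolas, D. Kane, V. Kontonis, S. Liu, N. Zarifis. Super non-singular decompositions of polynomials and their application to robustly learning low-degree PTFs. STOC 2024.
- [DKRS23] I. Diakonikolas, D. Kane, L. Ren, Y. Sun. SQ lower bounds for non-Gaussian component analysis with weaker assumptions. NeurIPS 2023.
- [DKS17] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.
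- [DKS18] I. Diakonikolas, D. Kane, A. Stewart. Learning geometric concepts with nasty noise. STOC 2018.
- [EMM20] O. Etesami, S. Mahloujifar, M. Mahmoody. Computational concentration of measure: optimal bounds, reductions, and more. SODA 2020.
- [Fel14] V. Feldman. Open problem: the statistical query complexity of learning sparse halfspaces. COLT 2014.
- [GVV24] A. Gupte, N. Vafa, V. Vaikuntanathan. Sparse linear regression and lattice problems. TCC 2024.
- [Jan97] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- [JMS24] N. Joshi, T. Misiakiewicz, N. Srebro. On the complexity of learning sparse functions with statistical and gradient queries. arXiv:2407.05622.
- [Kan11] D. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Comput. Complexity*, 2011.
- [Kea98] M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.
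- [KKMR21] J. Kelner, F. Koehler, R. Meka, D. Rohatgi. On the power of preconditioning in sparse linear regression. FOCS 2021.
- [KSTV26] A. Klivans, K. Stavropoulos, S. Tikhonov, A. Vasilyan. Efficient robust learning at the information-theoretic limit. arXiv:2609.17655.
- [Leh13] J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 2013.
- [Ser00] R. Servedio. Computational sample complexity and attribute-efficient learning. *JCSS*, 2000.
- [SZ21] J. Shen, C. Zhang. Attribute-efficient learning of halfspaces with malicious noise. ALT 2021.
- [TTV09] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC 2009.
- [ZS23] S. Zeng, J. Shen. Attribute-efficient PAC learning of low-degree polynomial threshold functions with nasty noise. arXiv:2306.00673.

## A Omitted Proofs from Section 4

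### A.1 Proof of Lemma 11

Condition on $\theta$. Let $\mathcal F$ consist of the functions $\pm q^\theta(u,w)$ of $(z,y,\chi)$, over all sets $I$ of size at most $\Xi^{17}$ and all queries of at most $Q$ bits. Then $\ln|\mathcal F|\le\Xi^\ell$.

Consider the functions $(p-t)_+$ with $p\in\mathrm{conv}\,\mathcal F$ and $t\in[-1,1]$. By symmetrization, contraction and the Rademacher bound for a finite class, their largest empirical deviation has expectation $O(\sqrt{\ln|\mathcal F|/N})$. By Jensen's inequality, the same bound holds after averaging over $\chi$ in each row. So with probability at least $1-\zeta$,
$$\mathbb E_{\hat P}(p-t)_+\le\mathbb E_{P^\circ}(p-t)_++\tau/5\quad\text{for all such }p,t.\tag{6}$$

Now take the actual set $I$. Write $\tilde P=\hat\omega\hat P+\mathcal B$, where $0\le\hat\omega\le1$, the measure $\mathcal B$ is nonnegative, and $\kappa=\mathbb E_{\hat P}\hat\omega=1-d_{\rm TV}(\tilde P,\hat P)$. Consider the convex set
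$$\mathcal K=\big\{(\mathbb E_{P^\circ}[\omega q^\theta])_q:\ 0\le\omega\le1,\ \mathbb E_{P^\circ}\omega=\kappa\big\}.$$
Let $p$ be a combination of the $q^\theta$ with coefficients of $\ell_1$-norm one. Let $t$ be a $(1-\kappa)$-quantile of $p$ under $P^\circ$. Choose $\omega$ of mean $\kappa$ that equals one on $\{p>t\}$ and zero on $\{p<t\}$. By (6),
$$\mathbb E_{\hat P}[\hat\omega p]\le\kappa t+\mathbb E_{\hat P}(p-t)_+\le\kappa t+\mathbb E_{P^\circ}(p-t)_++\tau/5=\mathbb E_{P^\circ}[\omega p]+\tau/5 .$$
By the separation theorem, the vector $(\mathbb E_{\hat P}[\hat\omega q^\theta])_q$ has $\ell_\infty$-distance at most $\tau/5$ from $\mathcal K$. Choose $\omega$ that comes within $2\tau/5$, and set $P'=\omega P^\circ+\mathcal B$. ∎

### A.2 Proof of Lemma 12

Let $q_\nu$ be the projection of $q$ onto the span of the Hermite polynomials that have degree $\nu_k$ in block $k$ for every $k$. These spaces are orthogonal, so $\sum_\nu\|q_\nu\|^2\le1$. The function $h_\theta=\mathrm{He}_\nu(\theta\cdot\xi)$ lies in the space indexed by $\nu$, and $\langle h_\theta,h_{\theta'}\rangle=\prod_k\langle\theta_k,\theta'_k\rangle^{\nu_k}$.

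Bound the operator norm of $\mathbb E_\theta[h_\theta\otimes h_\theta]$ by its Hilbert–Schmidt norm. With $\theta'$ an independent copy of $\theta$, this gives
$$\mathbb E_\theta A_\nu^2\le\lambda_\nu\|q_\nu\|^2,\qquad\lambda_\nu=\Big(\prod_k\mathbb E\langle\theta_k,\theta_k'\rangle^{2\nu_k}\Big)^{1/2}.$$
On the sphere, $\mathbb E\langle\theta_k,\theta'_k\rangle^{2j}\le(2j/B)^j$. For $|\nu|\le\Xi^7$ we get $\lambda_\nu\le(2|\nu|/B)^{|\nu|/2}\le\Xi^{-7|\nu|}$. Since $\lambda_\nu$ is nonincreasing in each $\nu_k$, we have $\lambda_\nu\le\Xi^{-7\min(|\nu|,\Xi^7)}$ for all $\nu$. Finally,
$$\mathbb E_\theta\Big|\sum_\nu A_\nu c_\nu\Big|\le\sum_\nu\sqrt{\lambda_\nu}\,\|q_\nu\|\,|c_\nu|\le\Big(\sum_\nu\lambda_\nu c_\nu^2\Big)^{1/2}.\qquad∎$$

## B Proof of Theorem 15

Keep $\zeta,\Xi,B,Q,\tau,\ell$ from Section 2, with $\rho=1$. The matrix $V$ may now span any subspace.

**Weak directions.** Let $Z_s$ be the span of the left singular vectors of $\Pi U$ with singular value at least $s$. Every unit vector of $Z_s$ is a combination of the $b_i$ with $\ell_1$-norm at most $\sqrt KR/s$.

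Let $y_s$ be the label obtained after resampling the component of $\Pi z$ orthogonal to $Z_s$. Resampling moves $U^\top z$ by at most $2Ks^2$ in mean square. By stability, $\Pr(y\ne y_s)\le\iota^2$ when $s$ equals
$$s(\iota)=\frac{\iota}{2\sqrt K}\Big(\frac{\iota^2}{2C_0}\Big)^c .$$
Put
$$\iota_1=\Xi^{-31\ell},\quad s_1=s(\iota_1),\quad\gamma_1=\iota_1(s_1/\Xi)^\ell,\quad s_0=s\Big(\frac{\gamma_1}{200\sqrt{\ell!}}\Big),\quad R_0=\frac{\sqrt{\ell!K}\,R}{s_0},\quad\gamma_0=\frac{\gamma_1^2}{10^5R_0}.$$

**Algorithm.** Run $\Xi^3$ phases, each on fresh samples. In each phase, simulate $\mathcal A$ once and form its probes. For $1\le j\le\ell$, estimate all the numbers
$$\mathbb E[\psi(u)W(z;b_{i_1},\dots,b_{i_j})]$$
within $\gamma_0$, by medians of means on a further fresh sample. Call the phase *quiet* if all estimates are at most $\gamma_1$ in absolute value.

Otherwise fix an offending $\psi,i_1,\dots,i_{j-1}$, and let $\hat m_i$ be the estimate with last index $i$. Minimize $|v|^2-2\sum_iw_i\hat m_i$ over $v=\sum_iw_ib_i$ with $\|w\|_1\le R_0$, to additive accuracy $R_0\gamma_0$. Add $v/|v|$ to $V$.

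At the end, return the hypothesis of a uniformly random phase, averaged over $\xi$ as in Algorithm 1.

The variances involved are at most $\ell!$. Samples of the stated size therefore ensure the following with probability at least $1-\zeta$: all estimates are accurate, all answers are within $\tau/5$ of $\mathbb E\,q(u,\xi)$ with $\xi$ independent of $u$, and $\|\psi_{q,\beta}-\hat q_\beta\|_2\le\iota_1$ for all probes. Assume this event.

**Few phases are not quiet.** In such a phase, define $\mu$ in the range of $\Pi$ by
$$\langle\mu,v\rangle=\mathbb E[\psi(u)W(z;b_{i_1},\dots,b_{i_{j-1}},v)]$$
for $v$ in that range. Then $|\mu|\ge\gamma_1/2$. Replacing $y$ by $y_{s_0}$ gives a vector $\mu_0\in Z_{s_0}$ with $|\mu_0|\le\sqrt{\ell!}$. By Cauchy–Schwarz, $|\mu-\mu_0|\le\gamma_1/100$.

The vector $\mu_0$ is feasible for the minimization, so the solution satisfies
$$|v-\mu|^2\le|\mu_0-\mu|^2+5R_0\gamma_0\le(\gamma_1/50)^2 .$$
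Hence $\hat v=v/|v|$ has at least half of its squared norm in $Z_{s_0}$. Adding $\hat v$ to $V$ multiplies $\det(G+s_0^2I_K)$ by
$$1-\hat v^\top U(G+s_0^2I_K)^{-1}U^\top\hat v\le3/4 .$$
This determinant always lies between $s_0^{2K}$ and $2^K$. So at most $O(K\log(2/s_0))\le\zeta\Xi^3$ phases are not quiet.

**Quiet phases succeed.** Let $w\in\mathbb R^K$ list the coordinates of $z$ along the left singular vectors of $\Pi U$, padded with independent Gaussians if the rank is below $K$. The label is a function $F(V^\top z,w)$. The lift of the law of $(u,w)$ is exactly the clean law of a target $f_\theta$ allowed by Definition 6, and it does not depend on the coins of the current run.

Fix $1\le|\nu|\le\ell$ and a probe $\psi$. If $\nu$ involves a coordinate outside $Z_{s_1}$, then $\mathbb E[\psi(u)\mathrm{He}_\nu(w)]$ vanishes when $y$ is replaced by $y_{s_1}$. Its absolute value is thus at most $2\iota_1$. Otherwise quietness and multilinearity bound it by $2\gamma_1(\sqrt KR/s_1)^\ell\le2\iota_1$. As in Theorem 13, degrees $1$ to $\ell$ contribute at most $3\iota_1\Xi^{30\ell}\le\tau/5$ to the mean of a query.

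For degrees above $\ell$, apply Lemma 12 to the Hermite coefficients of $\mathbf 1[F(s,\cdot)=y]$, for each $s$ and both labels $y$. Their contribution has expected absolute value at most $2\Xi^{-7\ell/2}$. It is at most $\tau/5$ for all queries with probability at least $1-\zeta$.

All answers are then valid. Definition 6 and the last paragraph of the proof of Theorem 14 give error at most $\alpha+\zeta$, with total failure probability at most $\delta+4\zeta$. ∎

## C Proof of Corollary 16

We use three published facts. Let $p$ have degree $d$ and Gaussian norm $\|p\|_2=1$.

- $\Pr(|p|\le s)\le O(d)\,s^{1/d}$ for $s>0$ [CW01].
- $\|p\|_r\le(r-1)^{d/2}$ for $r\ge2$ [Jan97].
- The Hermite weight of $\mathrm{sign}(p)$ above degree $k$ is $O(d/\sqrt k)$, by the noise sensitivity bound of [Kan11].

**Stability.** On the ball of radius $\rho\le d^{-1/2}$ around $w$, the polynomial $p$ differs from $p(w)$ by at most $\sum_{j\ge1}\rho^j\|\nabla^jp(w)\|_F/j!$. Since $\mathbb E\|\nabla^jp\|_F^2\le d^j$, this sum has mean at most $2\rho\sqrt d$. The sign is therefore nonconstant on the ball with probability at most $O(d)s^{1/d}+2\rho\sqrt d/s$, for every $s>0$. So degree-$d$ PTFs are $((\zeta/Cd)^{d+2},\zeta)$-stable for an absolute constant $C$.

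**Lemma 17.** *Let $k\ge1$ and $0<\eta\le1/10$. Suppose $P$ is within $\eta$ of the clean law $P_f$ of $f:\mathbb R^m\to\{\pm1\}$. An $(O(1/\eta),O(k))$-efficient SQ algorithm outputs, with probability at least $1-\eta/2$, a hypothesis $\varphi$ with the following property. There is $\omega:\mathbb R^m\to[0,1]$ with $\mathbb E\,\omega\le4\eta$ such that every $p$ of degree at most $k$ with $\|p\|_2\le1$ satisfies*
$$\mathbb E[(f-\varphi)p]\le2\eta+3\sqrt{\eta\,\mathbb E[\omega p^2]}.$$

*Proof.* Let $\Phi(z,y)=(1,y)\otimes(\mathrm{He}_\beta(z))_{|\beta|\le2k}$, and let $J$ be its dimension. By Markov's inequality, the set $\Omega=\{z:|\Phi|^2\le J/\eta\}$ has Gaussian measure at least $1-\eta$.

Consider weights $w(z,y)\in[0,1]$ and $v_\pm(z)\ge0$ with $v_++v_-\le1$, all vanishing outside $\Omega$. Let $\mathcal K$ be the convex set of vectors
$$\Big(\mathbb E_P[w\Phi]-\mathbb E_{\mathcal N(0,I_m)}\big[v_+\Phi(z,1)+v_-\Phi(z,-1)\big],\ \ \mathbb E_Pw-(1-2\eta)\Big).$$
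It contains zero, because $P$ and $P_f$ have a common part of mass at least $1-2\eta$ over $\Omega$. Its members have norm at most $D=O(\sqrt{J/\eta})$. A linear functional is minimized over $\mathcal K$ by pointwise choices of $w,v_\pm\in\{0,1\}$, made by comparing explicit polynomials. The corresponding vector can be estimated to any accuracy $\iota\le1$ by statistical queries and Gaussian sampling.

Start from $S_0=0$. Obtain $S_{t+1}$ by adding to $S_t$ the estimate of a minimizer of $\langle S_t,\cdot\rangle$. The minimum is nonpositive, so $|S_{t+1}|^2\le|S_t|^2+2\iota|S_t|+4D^2$. Hence $|S_t/t|^2\le2\iota D+4D^2/t$. Take $t$ and $1/\iota$ polynomial in $3^kJ/\eta$. The averaged weights then give a vector of norm at most $3^{-k}\eta$. Output $\varphi=v_+-v_-$.

Since $\|p^2\|_2\le3^k$, these weights satisfy
$$\mathbb E_Pw\ge1-3\eta,\qquad\mathbb E_P[wp^2]\le\mathbb Ep^2+\eta,\qquad\big|\mathbb E_P[wyp]-\mathbb E[\varphi p]\big|\le\eta .$$
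Write $wP=(1-\omega)P_f+\mathcal B$, where $0\le\omega\le1$ and $\mathcal B\ge0$ has mass at most $\eta$. Then $\mathbb E\,\omega\le4\eta$ and $\int p^2\,d\mathcal B\le\mathbb E[\omega p^2]+\eta$. Finally,
$$\mathbb E[(f-\varphi)p]\le\eta+\mathbb E[\omega fp]-\int yp\,d\mathcal B,$$
and Cauchy–Schwarz applied to the last two terms gives the claim. ∎

We use Lemma 17 at noise level $2\eta$ as the learner in Theorem 14, with $\epsilon=\delta=\eta$ and $R=\sqrt{K/\lambda}$.

**Part 1.** Take $k=d$ and $f=\mathrm{sign}(p)$ with $\|p\|_2=1$. Hölder's inequality with exponent $\ln(1/\eta)$ gives $\mathbb E[\omega p^2]=O(\eta\,(2\ln(1/\eta))^d)$. Therefore
$$b:=\mathbb E\big[|f-\varphi|\,|p|\big]=\mathbb E[(f-\varphi)p]=O\big(\eta\,(2\ln(1/\eta))^{d/2}\big).$$
For every $s>0$ we have $\mathbb E|f-\varphi|\le O(d)s^{1/d}+b/s$. The choice $s=b^{d/(d+1)}$ gives the stated error.

**Part 2.** Take $k=O(d^2/\eta^4)$ and let $p$ be the Hermite truncation of $f$ at degree $k$, so that $\|f-p\|_2\le\eta$. Then $\mathbb E[\omega p^2]=O(\eta)$, and
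$$\mathbb E|f-\varphi|=\mathbb E[(f-\varphi)f]\le\mathbb E[(f-\varphi)p]+2\eta=O(\eta).\qquad∎$$
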